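\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}_B}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cost}{\texttt{Cost}}

\begin{document}

\title{Convergence Rates for Abstraction-Free Multi-Robot Temporal Logic Planning With and Without Biased Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm TL-RRT$^*$ of Luo, Kantaros and Zavlanos plans for a team of robots under a temporal logic task by growing trees in the product of a B\"uchi automaton and the $D$-dimensional joint configuration space. Its known optimality guarantee gives no rate, requires a connection radius that depends on the optimal cost, and requires a larger radius when sampling is biased. We prove convergence rates, measured against the best robust plan. We consider biased samplers that keep a uniform component and expand each node with probability at least inversely proportional to the size of the tree. With such a sampler, TL-RRT$^*$ is almost surely asymptotically optimal for every connection radius, including zero. With the original radius, a polyhedral environment and an unrestricted step size, its error after $n$ iterations per tree is almost surely at most $n^{-\beta+o(1)}$, where $\beta=\min\{2/(3D-3),1/D\}$. For this class of samplers, the exponent is optimal up to a factor $3D/(3D-1)$. With the same radius and step size, the unbiased algorithm has error at least $n^{-2/(D^2-1)-o(1)}$, in probability, on an obstacle-free reachability task. Thus the exponent of $1/\epsilon$ in the number of iterations needed for accuracy $\epsilon$ is linear in the number of robots with bias, and in the worst case at least quadratic without it.
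\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{otion} planners that build graphs or trees from random samples can operate in continuous spaces without discretizing them \cite{kf}. They have been extended from point-to-point navigation to tasks written in Linear Temporal Logic (LTL) \cite{baier}, both in continuous workspaces \cite{vasile} and on products of finite transition systems \cite{stylus}. For teams of robots, Luo, Kantaros and Zavlanos \cite{lkz} introduced TL-RRT$^*$, which needs no discrete abstraction and stores only trees. Its unbiased version samples positions uniformly. Its biased version first selects a node of the tree and then samples a position to connect to that node.

The optimality proof in \cite{lkz} follows the corrected analysis of RRT$^*$ by Solovey et al.\ \cite{solovey}. It uses the connection radius
\begin{equation}\label{eq:r}
r(m)=\min\Big\{\gamma\Big(\frac{\log m}{m}\Big)^{\frac1{D+1}},\eta\Big\},
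\end{equation}
where $m$ is the number of positions in the tree, $D$ is the dimension of the joint space, and $\eta$ is the step size. If $\gamma$ exceeds a bound that depends on $\epsilon$ and on the optimal cost, then the returned plan is $(1+\epsilon)$-optimal with probability tending to one \cite[Thm.~VI.5]{lkz}. The biased version is analyzed by ignoring all but its uniform samples, which calls for a larger $\gamma$ \cite[Cor.~VI.6]{lkz}. Neither statement gives a rate, so neither separates the two versions, although the biased one performs much better in the experiments of \cite{lkz}.

Quantitative results exist for point-to-point navigation. Janson et al.\ \cite{fmt} obtain rates arbitrarily close to $n^{-1/D}$ for the batch planner FMT$^*$ without obstacles, and Dobson et al.\ \cite{dobson} give finite-sample bounds for roadmaps. Gammell et al.\ \cite{gammell} show that RRT$^*$ converges sublinearly. Bounds for batch planners do not transfer to incremental trees, whose paths depend on the order of the samples. We know of no published polynomial rate for RRT$^*$ or TL-RRT$^*$ with the radius \eqref{eq:r}.

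Several ideas used below have earlier sources. Time-ordered chains of samples are the basis of \cite{solovey}, and the corresponding growth process was studied by Deijfen \cite{deijfen}. The fact that nearly uniform selection expands every node infinitely often underlies the optimality arguments for naive random trees in \cite{li} and for finite systems in \cite{stylus}. Local spreading combined with random long jumps appears in Aldous' gossip process \cite{gossip}. Our lower bounds use a first-moment count of the kind employed in last-passage percolation \cite{berger}. Cone conditions at mode boundaries appear in \cite{shome}.

This paper makes three contributions. First, for the class of biased samplers defined in Section~\ref{sec:biased}, we remove the radius condition from the optimality theorem. Second, and mainly, we prove that these samplers match the cost of any robust plan at an explicit polynomial rate. This holds for \eqref{eq:r} with any $\gamma>0$ and for a range of smaller radii, provided the step size is unrestricted or unbiased iterations are mixed in. We also give a weaker rate for unbiased sampling. Third, for unrestricted step size, we prove lower bounds that hold regardless of rewiring. They show that our exponent is nearly optimal for the class and that, for $D\ge3$ and the radius \eqref{eq:r}, unbiased sampling cannot attain it. All rates concern a fixed instance, and their constants depend on the number of robots.

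Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem. Sections~\ref{sec:alg} and~\ref{sec:biased} describe the algorithm and the samplers. Section~\ref{sec:results} states the results and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
An LTL formula over a set $\mathcal{AP}$ of atomic propositions can be translated into an automaton that accepts exactly the infinite words satisfying it \cite{baier}. We work with this automaton.

\begin{defn}[NBA]
A nondeterministic B\"uchi automaton $B$ consists of a finite state set $\Q$, an initial state $q_B^0$, a transition relation $\to_B\,\subseteq\Q\times2^{\mathcal{AP}}\times\Q$, and a set of accepting states. It accepts a word if some run on that word visits accepting states infinitely often.
\end{defn}

For a letter $\pi\in2^{\mathcal{AP}}$, a \emph{$\pi$-cycle} is a nonempty closed walk in $B$ whose transitions all read $\pi$. We write $\mu$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the instance and on parameters that have been fixed, but not on the number of iterations.

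For a unit vector $e$, the \emph{excess} of a vector $v$ is $\chi(v)=\|v\|-e\cdot v$. It is nonnegative, subadditive and $2$-Lipschitz. The length of a polygonal path equals its displacement along $e$ plus the total excess of its edges. If $v^\perp$ is the component of $v$ orthogonal to $e$, then $\|v^\perp\|^2=\chi(v)(\|v\|+e\cdot v)$. Hence, in $\mathbb R^D$,
\begin{gather}
\chi(v)\le\frac{\|v^\perp\|^2}{2\,e\cdot v}\quad\text{if }e\cdot v>0,\label{eq:chi}\\
\mu\{v:\|v\|\le s,\ \chi(v)\le\xi\}\le Cs\,(s\xi)^{\frac{D-1}2}.\label{eq:vol}
\end{gather}

\section{Problem Formulation}\label{sec:problem}
We use the model of \cite{lkz}. There are $N$ robots in a bounded workspace in $\mathbb R^d$, $d\ge2$, with obstacles and finitely many labeled regions $R_j$. Put $D=dN$. The joint free space is $\X\subset\mathbb R^D$, its diameter is $\Delta$, and the initial position is $x_0$. The proposition $\pi_i^{R_j}$ holds when robot $i$ is in $R_j$, and $L(x)$ is the set of propositions that hold at $x\in\X$.

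We write $x\to x'$ if the straight segment of each robot avoids the obstacles and crosses the boundary of each region at most once. All sets and relations are assumed Borel. The product transition $(x,q)\to_P(x',q')$ means that $x\to x'$ and $(q,L(x),q')\in\,\to_B$.

A \emph{plan} consists of a product path from $(x_0,q_B^0)$ to a product state whose automaton state is accepting, followed by a cycle through that product state. These are its prefix and its suffix. Its cost is $w$ times the length of the prefix plus $1-w$ times the length of the suffix, for a fixed $w\in[0,1]$.

As in \cite{solovey,lkz}, we compare the algorithm with plans that tolerate perturbations. A \emph{cell} is a nonempty open convex set $U\subset\X$ on which $L$ has a constant value $L(U)$, and in which $x\to x'$ for all $x,x'$.

\begin{defn}[Robust plan]\label{def:robust}
A robust plan $\sigma$ is a sequence of \emph{stations} $(z_i,Z_i,q_i)$, $0\le i\le K+S$, with $K\ge0$ and $S\ge1$. Station $0$ is $(x_0,\{x_0\},q_B^0)$, station $K+S$ equals station $K$, and $q_K$ is accepting. For $0<i<K+S$, we have $z_i\in\overline\X$, and $Z_i\subset\X$ is a closed ball of positive radius. Put $Z_i(\rho)=(1-\rho)z_i+\rho Z_i$. The step from station $i$ to station $i+1$ is of one of two kinds.
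\begin{itemize}
\item \emph{Switch:} $z_{i+1}=z_i$, and $(x,q_i)\to_P(x',q_{i+1})$ for all $\rho\in(0,1]$, $x\in Z_i(\rho)$ and $x'\in Z_{i+1}(\rho)$.
\item \emph{Move:} some cell $U$ contains $Z_i\cup Z_{i+1}$ and has $z_i,z_{i+1}$ in its closure, and $q_{i+1}=q_i$ lies on an $L(U)$-cycle.
\end{itemize}
The last step is a switch. The cost $J(\sigma)$ is $w$ times the length of the polygon $z_0\cdots z_K$ plus $1-w$ times the length of $z_K\cdots z_{K+S}$. The \emph{robust optimum} is $J^*=\inf_\sigma J(\sigma)$.
\end{defn}

The points $z_i$ may touch obstacles and region boundaries, and the automaton need not have self-loops.

\begin{rem}
The proof in \cite{lkz} compares the tree with a path that has positive clearance, crosses finitely many locally flat boundaries, and carries a prefix-suffix run under arbitrarily fine subdivision. A polygonal path of this kind, with transversal crossings, gives a robust plan of the same cost. Indeed, each crossing is a switch between two small balls centered on the path. On a stretch with constant label, a fine run repeats a state and so contains a cycle. The transitions before and after this cycle become switches at the ends of the stretch. The stretch itself is covered by moves in overlapping cells, and one changes cells by going once around the cycle with switches.
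\end{rem}

An instance is \emph{polyhedral} if the workspace, the obstacles and the regions are finite Boolean combinations of half-spaces. The following fact is proved in Appendix~\ref{app:attain}.

\begin{prop}\label{prop:attain}
If a polyhedral instance has a robust plan, then it has a robust plan of cost $J^*$.
\end{prop}

\begin{problem}
Bound the amount by which the cost returned by TL-RRT$^*$ exceeds $J^*$, in terms of the number of iterations, the connection radius and the sampler.
\end{problem}

\section{Sampling-Based Optimal Control Synthesis}\label{sec:alg}
We recall TL-RRT$^*$ from \cite{lkz}. Its parameters are a step size $\eta>0$ and a radius function $r$ with values in $[0,\eta]$. Steering from $y$ towards $x$ returns $x$ if $\|x-y\|\le\eta$, and otherwise the point of $[y,x]$ at distance $\eta$ from $y$. We call the step size \emph{unrestricted} if $\eta\ge\Delta$.

\subsection{Construction of Trees}
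The nodes of a tree are product states, and $\Cost$ is the length of the tree path from the root. Iteration $k$ produces a position $X_k\in\X$ in one of two ways. An \emph{unbiased} iteration draws a uniform point of $\X$ and steers towards it from the nearest position in the tree. A \emph{biased} iteration selects a node $v_k$, draws a point, and steers towards it from $v_k$. The draw is repeated if the result is not in $\X$.

The \emph{candidates} are the nodes within distance $r(m)$ of $X_k$, together with the nodes at the nearest position (unbiased) or the node $v_k$ (biased). Here $m\le k$ is the number of distinct positions in the tree. The value $r(1)$ is irrelevant, since the root is then always a candidate.

For each $q'\in\Q$, the function \texttt{Extend} inserts $(X_k,q')$ through the cheapest candidate that has a product transition to it, if there is one. The function \texttt{Rewire} then makes the new node the parent of each candidate to which it has a transition and whose cost is thereby lowered. A repeated position is not inserted again. Since finite sets are null, we tacitly delete the existing positions from every set in which we wait for a sample.

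Before iteration $k$ the tree has at most $k|\Q|$ nodes. We use the following properties.
\begin{itemize}
\item[(P1)] If $(y,q)$ is a candidate and $(y,q)\to_P(X_k,q')$, then $(X_k,q')$ is inserted with cost at most $\Cost(y,q)+\|X_k-y\|$. Nodes are never removed, and costs never increase.
\item[(P2)] Every edge joins, in one direction or the other, a node at some $X_k$ and a candidate of iteration $k$.
\end{itemize}

\subsection{Construction of Plans}
A prefix tree is grown from $(x_0,q_B^0)$ for $n$ iterations. From each of its accepting nodes, a suffix tree is grown for $n'$ iterations. Any node of a suffix tree with a product transition to its root closes a cycle. The cheapest resulting plan is returned. We denote its cost by $J_{n,n'}$, and set $J_{n,n'}=\infty$ if there is none. We regard each tree as the initial part of one infinite run, so that $J_{n,n'}$ is nonincreasing in both indices.

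\section{Biased Sampling Method}\label{sec:biased}
We need only two properties of the sampler. In both, $p>0$ is a constant, and probabilities are conditional on the past of the tree. For a suffix tree they are also conditional on the prefix run.

\begin{asmp}[Uniform component]\label{as:U}
If every point of $A\subset\X$ is within distance $\eta$ of some position in the tree, then $\PP(X_k\in A)\ge p\,\mu(A)$.
\end{asmp}

\begin{asmp}[Node selection]\label{as:B}
Let $\mathcal V$ be the current node set. For every $v\in\mathcal V$ and every $A\subset\X$ within distance $\eta$ of $v$,
\[
\PP(v_k=v,\ X_k\in A)\ge p\,\mu(A)/|\mathcal V|.
\]
\end{asmp}

Unbiased sampling satisfies Assumption~\ref{as:U}. If the step size is unrestricted, then Assumption~\ref{as:B} implies Assumption~\ref{as:U}, by summing over $v$. For any step size, both hold if a sampler satisfying Assumption~\ref{as:B} is mixed at random with unbiased iterations, in fixed positive proportions.

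The sampler of \cite[Sec.~V]{lkz} divides $\mathcal V$ into two groups and picks each with probability at least $1-p_{\text{closest}}>0$. In a group of size $g$, it selects the $i$-th node with probability at least
\[
\sum_{j\ge i}\frac{(1-1/g)^{j-1}}{jg}\ \ge\ \sum_{j=g}^{2g-1}\frac{\exp(-2)}{2g^2}\ \ge\ \frac{\exp(-2)}{2|\mathcal V|}.
\]
Each robot is then steered towards a region suggested by the automaton, left idle, or moved at random. This sampler satisfies Assumption~\ref{as:B} under two provisos.
\begin{enumerate}
\item All robots are sampled uniformly with probability bounded away from zero. This is also the premise of \cite[Cor.~VI.6]{lkz}. It excludes the choice $p_{\text{idle}}=1$ made in the experiments there.
\item If the automaton suggests no direction for the selected node, a uniform point is drawn. In \cite{lkz} the selection is discarded in this case.
\end{enumerate}
We close cycles as in Section~\ref{sec:alg} for all samplers. We do not analyze the robot-by-robot closing procedure of \cite[Sec.~V-B]{lkz}.

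\section{Optimality and Rates of Convergence}\label{sec:results}
We first remove the radius condition, then bound the error from above, and finally bound it from below. As in \cite{solovey,lkz}, the optimality statements are upper bounds on the returned cost.

\subsection{Asymptotic Optimality}
\begin{thm}[Optimality with Biased Sampling and Any Radius]\label{thm:ao}
Let Assumption~\ref{as:B} hold. For every $\eta>0$ and every radius function, including $r\equiv0$, almost surely
\[
\lim_{n,n'\to\infty}J_{n,n'}\le J^*.
\]
\end{thm}

The proof, in Appendix~\ref{app:ao}, uses only the edges from selected nodes. To obtain a rate, we combine these with the edges supplied by the connection radius.

\subsection{Upper Bounds on the Error}
Define
\[
a_0=\frac{3D+1}{(3D-1)(D+1)},\qquad \beta(a)=\frac{4-2a(D+1)}{3(D-1)}.
\]
Note that $1/(D+1)<a_0<1/D$. Our main result is the following.

\begin{thm}[Rate with Biased Sampling]\label{thm:main}
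Let Assumptions~\ref{as:U} and~\ref{as:B} hold, and let $\sigma$ be a robust plan. Suppose that $r(m)\ge\gamma m^{-a}$ for $m\ge2$, where $\gamma>0$ and $0\le a<a_0$. For every $\beta<\min\{\beta(a),1/D\}$ there is $c>0$ such that, for all large $n$,
\[
\PP\big(J_{n,n}>J(\sigma)+n^{-\beta}\big)\le\exp(-n^{c}).
\]
\end{thm}

The proof is in Appendix~\ref{app:rates}, and its idea is as follows. A chain of short edges is slow to build if it must be both long and very straight. An edge from a selected node can be long, but any given node is rarely selected. We therefore alternate between the two. Short chains turn one cheap node into a cluster of cheap nodes. The cluster is selected often enough to seed polynomially many new clusters further along the plan. After a bounded number of generations there are so many cheap nodes that one of them connects to a point near the next station.

The same tools give a weaker rate without node selection.

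\begin{thm}[Rate with Unbiased Sampling]\label{thm:unb}
Let Assumption~\ref{as:U} hold, and let $\sigma$ be a robust plan. There is a constant $C$ with the following property. Suppose that $0<h\le1/C$, that $r(m)\ge h$ for $2\le m\le n$, and that $t\ge1$ is an integer with $nh^{D+1}\ge Ct$. Then, with probability at least $1-2^{1-t}$,
\[
J_{n,n}\le J(\sigma)+C\Big(\frac{t}{nh^{D+1}}\Big)^{\frac2{D-1}}+C\Big(\frac tn\Big)^{\frac1D}.
\]
\end{thm}

For the radius \eqref{eq:r} with any $\gamma>0$, this error is $O((\log n)^{-2/(D-1)})$ in probability. Since $J_{n,n}$ is monotone, its limit is then almost surely at most $J^*$. For $r(m)=\gamma m^{-1/(2D)}$, the error is $O(n^{-1/D})$ in probability.

\subsection{Lower Bounds on the Error}
Take the obstacle-free workspace $[0,1]^d$, with $w>0$ and $\eta\ge\sqrt D$. Let $x_0\in(0,1/2)^D$ have first coordinate $1/4$. Let $R_1$ and $R_2$ be the slabs of the workspace on which the first coordinate is at most $\kappa$ and at least $3/4$, respectively, where $0<\kappa<1/4$. Let $R_3=[1/2,1]^d$. We consider the tasks
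\begin{gather*}
\phi_1=\Diamond\pi_1^{R_2},\qquad \phi_2=\Diamond\textstyle\bigwedge_{i=1}^N\pi_i^{R_3},\\
\phi_3=\Diamond(\pi_1^{R_1}\wedge\Diamond\pi_1^{R_2}).
\end{gather*}
In each instance, only the regions named in the task are present. We use the usual automata, with two, two and three states, each state having a self-loop on every letter. All three instances are polyhedral and have robust plans.

The \emph{plain biased sampler} selects $v_k$ uniformly from $\mathcal V$ and, independently, draws $X_k$ uniformly from $\X$. It satisfies both assumptions.

\begin{thm}[Lower Bounds]\label{thm:lower}
In this setting, let $r(m)\le\gamma m^{-a}$ for all $m$, where $a\ge0$, and let $\delta>0$. The following statements hold for every choice of $n'$.
\begin{itemize}
\item[(a)] For $\phi_1$, unbiased sampling and $0<a<1/D$, there is $c>0$ such that, for each $n$, with probability at least $1-\delta$,
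\[
J_{n,n'}\ge J^*+c\,n^{-2(1-aD)/(D-1)}.
\]
\item[(b)] For $\phi_1$, the plain biased sampler, $1/(2D)\le a<1/D$ and $\beta>\frac{3D}{3D-1}\beta(a)$, we have $J_{n,n'}\ge J^*+wn^{-\beta}$ with probability tending to one.
\item[(c)] For $\phi_2$ and either of these samplers, there is $c>0$ such that, for each $n$, we have $J_{n,n'}\ge J^*+cn^{-1/D}$ with probability at least $1-\delta$.
\item[(d)] For $\phi_3$, unbiased sampling, $a>1/(D+1)$ and sufficiently small $\kappa$, the probability that a plan is ever found is at most $\delta$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:lower}. By (b) and (c), the exponent of Theorem~\ref{thm:main} cannot be improved, under its hypotheses, by more than a factor $3D/(3D-1)$. It is optimal whenever it equals $1/D$.

\begin{cor}[The Original Radius]\label{cor:orig}
Use the radius \eqref{eq:r} with any $\gamma>0$ and an unrestricted step size.
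\begin{itemize}
\item[(a)] Let Assumption~\ref{as:B} hold and let $\beta<\min\{2/(3D-3),1/D\}$. On every polyhedral instance with a robust plan, almost surely $J_{n,n}\le J^*+n^{-\beta}$ for all large $n$.
\item[(b)] Let sampling be unbiased and let $\beta>2/(D^2-1)$. On the instance with task $\phi_1$, we have $J_{n,n}\ge J^*+n^{-\beta}$ with probability tending to one.
\end{itemize}
\end{cor}
\begin{IEEEproof}
For (a), combine Proposition~\ref{prop:attain}, Theorem~\ref{thm:main} with $a=1/(D+1)$, and the Borel--Cantelli lemma. For (b), apply Theorem~\ref{thm:lower}(a) with $a$ slightly smaller than $1/(D+1)$.
\end{IEEEproof}

For $D\ge3$, and so for every team of at least two robots, accuracy $\epsilon$ therefore takes at most $\epsilon^{-3(D-1)/2-o(1)}$ iterations per tree with bias. Without bias it can take $\epsilon^{-(D^2-1)/2+o(1)}$ or more. This gain comes from connecting to the selected node. Our proof does not use the guidance provided by the automaton.

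\begin{rem}
Theorem~\ref{thm:lower}(d) shows that Theorem~\ref{thm:ao} is false for unbiased sampling. It applies to $r\equiv0$ and to radii of order $(\log m/m)^{1/D}$. The completeness proof of \cite[Thm.~VI.3]{lkz} uses only connections to nearest nodes, so it would apply to $r\equiv0$ and cannot be correct as written. For the radius \eqref{eq:r}, Theorem~\ref{thm:unb} gives completeness whenever a robust plan exists.
\end{rem}

\section{Conclusion}\label{sec:concl}
We have replaced the qualitative optimality guarantee of TL-RRT$^*$ by convergence rates relative to robust plans. Under Assumption~\ref{as:B}, optimality needs no connection radius. In polyhedral environments with unrestricted step size, the original radius then gives a polynomial rate, which unbiased sampling cannot match in the worst case when $D\ge3$. Two gaps remain. The biased exponent is in general determined only up to the factor $3D/(3D-1)$. For unbiased sampling with the radius \eqref{eq:r}, our upper bound is logarithmic while our lower bound is polynomial.

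\appendices

\section{Proof of Theorem~\ref{thm:ao}}\label{app:ao}
We begin with conventions that are also used in Appendix~\ref{app:rates}. If $U$ is open and convex, then
\begin{equation}\label{eq:convex}
(1-\lambda)\overline U+\lambda U\subset U\qquad(0<\lambda\le1).
\end{equation}
Thus, for a move, $Z_i(\rho)$ and $Z_{i+1}(\rho)$ lie in its cell. A move of length zero can be replaced by switches around its cycle. A long move can be subdivided, using any ball of its cell at the new stations. We therefore assume that every move has length in $(0,\eta/2]$, and we fix a cell and a cycle for each move.

Given $\rho\in(0,1]$, a node $(x,q_i)$ \emph{realizes} station $i$ if $x\in Z_i(\rho)$. In that case $\|x-z_i\|\le\rho\Delta$. The root of the prefix tree realizes station $0$. Suppose that a prefix node realizes station $K$, and that a node of its suffix tree realizes station $K+S-1$. Then the last switch closes a cycle, with an edge of length at most $2\rho\Delta$.

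Now fix $\sigma$ and $\rho\le\min\{1,\eta/(4\Delta)\}$. Let $v$ be a node, and let $A\subset\X$ be a set of positive measure within distance $\eta$ of $v$. In each later iteration $k$, the event $\{v_k=v,X_k\in A\}$ has conditional probability at least $p\mu(A)/(k|\Q|)$. The harmonic series diverges, so almost surely this event occurs for some $k$.

Apply this fact with $A=Z_{i+1}(\rho)$, once if step $i$ is a switch, and once for each transition of the cycle if it is a move. Each time, $v$ is the node obtained last. By (P1), a realization of station $i$ almost surely leads to one of station $i+1$, at additional cost at most $\|z_{i+1}-z_i\|+C\rho$. Doing this in the prefix tree and then in the resulting suffix tree gives $\lim J_{n,n'}\le J(\sigma)+C\rho$ almost surely. Finally, let $\rho\to0$ and $J(\sigma)\to J^*$ along sequences.\hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:unb}}\label{app:rates}
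Fix $\sigma$, and let Assumption~\ref{as:U} hold. Let $n$ and $0<h\le\eta$ satisfy $r(m)\ge h$ for $2\le m\le n$. During the first $n$ iterations, every node within distance $h$ of the new position is a candidate. Constants do not depend on $n$, $h$, or the parameters $\alpha,\rho,u,H$ below.

The \emph{wait} for an event, from a given stopping time, is the conditional expectation of the number of further iterations, among the first $n$, until the event occurs. Bounds on the waits of consecutive stages add. An event that has conditional probability at least $p'$ in each iteration has wait at most $1/p'$.

\begin{lem}\label{lem:restart}
Let $u\ge1$ and $\rho=u^{-1/D}$ satisfy $2\rho\Delta\le h$. Suppose that, for each move, a realization of its first station $i$ at any stopping time leads to a realization of station $i+1$ with wait at most $Cu$ and additional cost at most $\|z_{i+1}-z_i\|+\xi$. Then there is a constant $C_0$ such that, for all integers $1\le t\le n/(C_0u)$,
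\[
\PP\big(J_{n,n}>J(\sigma)+C_0(\xi+\rho)\big)\le2^{1-t}.
\]
\end{lem}
\begin{IEEEproof}
For a switch other than the last, it suffices to sample in $Z_{i+1}(\rho)$. This has wait at most $C\rho^{-D}=Cu$ and costs at most $2\rho\Delta$. So station $K$ is realized from the root with total wait at most $C_1u$, for a constant $C_1\ge1$.

Take $C_0\ge4C_1$ and form $t$ blocks of $\lfloor n/t\rfloor\ge2C_1u$ iterations. Start again from the root in each block. By Markov's inequality, each attempt fails with conditional probability at most $1/2$, so all fail with probability at most $2^{-t}$. The same argument applies to stations $K,\dots,K+S-1$ in the suffix tree of the node obtained. Adding the costs and closing the cycle proves the claim.
\end{IEEEproof}

It remains to follow a single move. Let $U$ be its cell, let $q$ be its state, and fix a ball $Z\subset U$. For a segment $I\subset\overline U$ and $0<\lambda\le1/2$, put
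\[
I^\lambda=(1-\lambda)I+\lambda Z .
\]
By \eqref{eq:convex}, $I^\lambda\subset U$. Every point of $I^\lambda$ is within distance $\lambda\Delta$ of $I$. Moreover, $I^\lambda$ contains a cylinder parallel to $I$, with half the length of $I$ and radius $c\lambda$.

A point $x$ is \emph{served at price} $f$ if the tree has a node $(y,q')\to_P(x,q)$ with $\|x-y\|\le h$ and $\Cost(y,q')+\|x-y\|\le f$. A served point stays served. If it is sampled by iteration $n$, then $(x,q)$ is inserted with cost at most $f$.

\begin{lem}\label{lem:serve}
There are constants $c,C$ such that the following holds for $0<\alpha\le c$. At a stopping time, let $A\subset U$ have positive measure. Suppose that each $x\in A$ is measurably assigned a \emph{source} node $(y_x,q_x)$, with $y_x\in U$, with $q_x$ on the cycle of the move, and with $h\le\|x-y_x\|\le H$. Then, after a wait of at most $CH/(h^{D+1}\alpha^{D-1})$, at least half of $A$, in measure, consists of points $x$ served at price
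\[
\Cost(y_x,q_x)+\|x-y_x\|+C\alpha^2H,
\]
where the cost is evaluated at the stopping time.
\end{lem}
\begin{IEEEproof}
Fix $x$ and write $y=y_x$. Let $M$ be the least positive integer such that $g=\|x-y\|/(2M-1)\le h/4$ and such that $M$ transitions along the cycle lead from $q_x$ to $q$. If the cycle has length $P$, then $M\le(P+3)\|x-y\|/h$. Hence $g\ge h/(2P+6)$.

Cut $[y,x]$ into equal pieces $I_1,\dots,I_{2M-1}$ and put $\lambda=\alpha h$. For small $c$ we have $\lambda\le1/2$ and $2\lambda\Delta\le g/2$. Consider any polygonal path that starts at $y$, has one vertex in each of $I_2^\lambda,I_4^\lambda,\dots,I_{2M-2}^\lambda$, and ends at $x$. Each of its $M$ edges has length at most $3g+2\lambda\Delta\le h$. Each advances by at least $g/2$ in the direction of $x-y$, and has transverse component at most $2\lambda\Delta$. By \eqref{eq:chi}, the length of the path is at most
\[
\|x-y\|+4M\lambda^2\Delta^2/g\le\|x-y\|+C\alpha^2H.
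\]

Wait for samples in these $M-1$ sets, in order. Each set has measure at least $ch^D\alpha^{D-1}$ and is within distance $h$ of the preceding vertex. By (P1), each sample is inserted with the next state of the cycle. So $x$ is served at the stated price after a wait of at most $CM/(h^D\alpha^{D-1})\le CH/(h^{D+1}\alpha^{D-1})$.

Let $W_x$ be the number of iterations until $x$ is served, and $W$ the number until half of $A$ is served, both truncated at iteration $n$. Then $W_x\ge W$ on at least half of $A$, so $W\le2\mu(A)^{-1}\int_AW_x\,dx$. Taking conditional expectations completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:unb}]
Let $h$ be small and $uh^{D+1}$ large. Put $\rho=u^{-1/D}$ and $\alpha=(uh^{D+1})^{-1/(D-1)}$. Then $\alpha\le c$ and $2\rho\Delta\le h$, and every move has length at least $2h$.

For a move, apply Lemma~\ref{lem:serve} with $A=Z_{i+1}(\rho)$ and $H=\Delta$, using the realization of station $i$ as the source. Then wait for a sample in the served half of $A$. The total wait is at most $Cu$, and the additional cost is at most $\|z_{i+1}-z_i\|+C(\alpha^2+\rho)$. Lemma~\ref{lem:restart} with $u=n/(C_0t)$ gives the theorem.
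\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

\emph{1) Choice of parameters.} Put $\theta=1-a(D+1)$, so that $\beta(a)=2(1+\theta)/(3D-3)$. The condition $a<a_0$ says that $\theta>-2/(3D-1)$. The hypothesis on $r$ is preserved when $a$ increases, and $\beta(a)=1/D$ at $\theta=(D-3)/(2D)$. We may therefore assume that
\[
-\frac2{3D-1}<\theta\le\frac{D-3}{2D}.
\]
Then $\max\{-\theta,2\theta/(D-1)\}<\beta(a)\le1/D$. It suffices to prove the bound with $Cn^{-\beta}$ in place of $n^{-\beta}$, for all $\beta$ with
\begin{equation}\label{eq:range}
\max\{-\theta,\,2\theta/(D-1)\}<\beta<\beta(a).
\end{equation}

For a small $\delta>0$, define
\begin{gather*}
h=\gamma n^{-a},\quad \epsilon=n^{-\beta},\quad u=n^{1-\delta},\quad\rho=u^{-1/D},\\
\alpha=\Big(\frac{\epsilon}{uh^{D+1}}\Big)^{\frac1{D+1}},\qquad \ell=\frac{\epsilon}{\alpha^2},\\
\nu=\ell^D\alpha^{D-1},\qquad \omega=\epsilon^{(D-1)/2}.
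\end{gather*}
A cluster will have length $\ell$, width $\alpha\ell$ and volume $\nu$. The tube containing the clusters will have volume of order $\omega$. Direct substitution gives
\begin{gather}
\ell/(h^{D+1}\alpha^{D-1})=u,\label{eq:wait}\\
\nu=uh^{D+1}\epsilon^{D-1},\qquad(\ell/h)^{D+1}=u\nu.\label{eq:nu}
\end{gather}
Up to constant factors, it follows that
\begin{align*}
\alpha^{D+1}&\asymp n^{-\beta-\theta+\delta},\\
\ell^{D+1}&\asymp n^{2\theta-2\delta-\beta(D-1)},\\
u^2\nu\omega/n&\asymp n^{1+\theta-3\delta-3\beta(D-1)/2}.
\end{align*}
By \eqref{eq:range} and $a<1/D$, we can fix $\delta$ so small that $\alpha$, $\ell$, $\rho/h$ and $\rho/\epsilon$ all tend to zero and, for large $n$,
\begin{equation}\label{eq:growth}
u^2\nu\omega/n\ge b:=\lfloor n^\delta\rfloor.
\end{equation}
In particular $u\nu\to\infty$, so $\ell/h\to\infty$ by \eqref{eq:nu}. Put $G=\lceil2/\delta\rceil$, so that $b^G\ge n$ for large $n$. From now on $n$ is large.

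\emph{2) Construction of the target sets.} Consider a move from $z=z_i$ to $z'=z_{i+1}$. Let $e$ be its unit direction, and measure excess with respect to $e$. Cut $[z,z']$ into equal pieces $I_1,\dots,I_{2G+1}$. Define the following subsets of $U$:
\begin{gather*}
T_0=[z+\ell e,\,z+2\ell e]^{\alpha\ell},\\
T_g=I_{2g}^{\sqrt\epsilon}\qquad(1\le g\le G),\\
T_{G+1}=[z'-2\ell e,\,z'-\ell e]^{\alpha\ell}.
\end{gather*}
The sets $T_0$ and $T_{G+1}$ have measure at least $c\nu$. Note that $\alpha\ell=\sqrt{\epsilon\ell}=o(\sqrt\epsilon)$. For $y\in T_g$ and $x\in T_{g+1}$, the vector $x-y$ has component at least $c$ along $e$ and transverse component at most $2\Delta\sqrt\epsilon$. By \eqref{eq:chi}, and since the move has length at most $\eta/2$,
\begin{equation}\label{eq:jump}
\|x-y\|\le\eta,\qquad\chi(x-y)\le C\epsilon.
\end{equation}

A \emph{pad} is a box with side $\ell$ along $e$ and side $\alpha\ell$ in $D-1$ fixed orthogonal directions. It has volume $\nu$. Its \emph{shift} is its translate by $2\ell e$. For $1\le g\le G$, the set $T_g$ contains a cylinder of length $c$ and radius $c\sqrt\epsilon$. The sides of a pad are of smaller order than these dimensions. Hence $T_g$ contains $2\Lambda$ disjoint pads together with their shifts, where $\Lambda=\lceil c\omega/\nu\rceil$ for a small constant $c$. Since $1/\nu\le u$, we have $\Lambda\le n$.

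We also have
\begin{equation}\label{eq:hop}
h\le\|x-y\|\le4\ell,\qquad\chi(x-y)\le C\epsilon
\end{equation}
in each of the following cases:
\begin{itemize}
\item $y$ lies in a pad and $x$ in its shift;
\item $y\in Z_i(\rho)$ and $x\in T_0$;
\item $y\in T_{G+1}$ and $x\in Z_{i+1}(\rho)$.
\end{itemize}
In the first case, $x-y$ has component in $[\ell,3\ell]$ along $e$ and transverse component at most $C\alpha\ell$, so \eqref{eq:chi} gives $\chi\le C\alpha^2\ell=C\epsilon$. In the other two cases, first replace the point of $Z_i(\rho)$ or $Z_{i+1}(\rho)$ by $z$ or $z'$, and argue in the same way. The replacement changes the excess by at most $2\rho\Delta\le C\epsilon$.

\emph{3) Growth of the clusters.} Let $(y_0,q)$ realize station $i$, with current cost $f_0$. Call a node at $x\in U$ \emph{good} if its state lies on the cycle of the move and its cost is at most
\[
f_0+e\cdot(x-y_0)+C\epsilon.
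\]
The constant here increases at each of the boundedly many stages below.

Put $k_g=\min\{b^g,\Lambda\}$, so that $k_0=1$ and $k_G=\Lambda$. Generation $g$, for $0\le g\le G$, starts with a set $A_g\subset T_g$ of measure at least $ck_g\nu$. Each $x\in A_g$ has a good source node at a point $y$ satisfying \eqref{eq:hop}. For $g=0$ we take $A_0=T_0$, with source $(y_0,q)$. A generation has three stages.

First, apply Lemma~\ref{lem:serve} with $H=4\ell$. By \eqref{eq:wait}, half of $A_g$ is served after a wait of at most $Cu$. By \eqref{eq:hop} and $\alpha^2\ell=\epsilon$, every later sample in this half produces a good node.

Second, wait for $M=\lceil uk_g\nu\rceil$ such samples. By Assumption~\ref{as:U} and $u\nu\ge1$, the wait is at most $CM/(k_g\nu)\le Cu$. We now have $M$ distinct good nodes in $T_g$.

Third, consider iterations that select one of these $M$ nodes and sample in $T_{g+1}$. By (P1) and \eqref{eq:jump}, each produces a good node. Suppose that $g<G$, and call a pad of $T_{g+1}$ \emph{occupied} once it has received such a node. While fewer than $\Lambda$ pads are occupied, the others have total volume at least $\Lambda\nu\ge c\omega$. By Assumption~\ref{as:B} and \eqref{eq:growth}, each iteration then occupies a new pad with conditional probability at least
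\[
\frac{pM\Lambda\nu}{n|\Q|}\ \ge\ \frac{c\,uk_g\nu\omega}{n}\ \ge\ \frac{c\,bk_g}{u}.
\]
Since $k_{g+1}\le\min\{bk_g,\Lambda\}$, the wait until $k_{g+1}$ pads are occupied is at most $Cu$. Let $A_{g+1}$ be the union of their shifts. These are disjoint, so $\mu(A_{g+1})=k_{g+1}\nu$. The good node in each pad serves as the source for its shift. This starts the next generation.

If $g=G$, then $M\ge u\Lambda\nu\ge cu\omega$. Each iteration of the third stage now produces a good node in $T_{G+1}$ with conditional probability at least $cM\nu/n\ge c/u$, again by \eqref{eq:growth}. The wait for such a node is at most $Cu$.

\emph{4) Reaching the next station.} Use this node as the source in Lemma~\ref{lem:serve}, with $A=Z_{i+1}(\rho)$ and $H=4\ell$. Then wait for a sample in the served half. The wait is at most $Cu+C\rho^{-D}\le Cu$. By \eqref{eq:hop}, the result is a good node with state $q$. It realizes station $i+1$ with cost at most $f_0+\|z'-z\|+C\epsilon$.

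Since $G$ is a constant, the total wait for the move is at most $Cu$. Apply Lemma~\ref{lem:restart} with $\xi=C\epsilon$ and $t=\lfloor n^\delta/C_0\rfloor$. It gives $\PP(J_{n,n}>J(\sigma)+C\epsilon)\le2^{1-t}\le\exp(-n^{\delta/2})$ for large $n$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Since $\eta\ge\sqrt D$, the positions $X_1,X_2,\dots$ are independent and uniform in $[0,1]^D$ for both samplers. Put $X_0=x_0$. For $\phi_1$ and $\phi_3$, a segment between interior points crosses each slab boundary at most once, and every state has a self-loop. So almost surely every sample is inserted, and iteration $k$ uses the radius $r(k)$. We measure excess with respect to the first coordinate vector $e$.

Given $\Gamma\ge\gamma$, call the pair $X_i,X_j$ \emph{short} if $\|X_i-X_j\|\le\Gamma\max\{i,j\}^{-a}$. Let $0<a<1/D$. The probability that no earlier position lies within $k^{-a}$ of $X_k$ is at most $\exp(-c(k-1)k^{-aD})$, which is summable in $k$. By the Borel--Cantelli lemma and (P2), we can therefore choose $\Gamma$ so that, for unbiased sampling,
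\begin{equation}\label{eq:short}
\PP(\text{all edges ever created are short})\ge1-\delta/2.
\end{equation}

The next lemma places no restriction on the order in which the vertices of a path were sampled. It therefore applies whatever rewiring takes place.

\begin{lem}\label{lem:excess}
Fix $0<a<1/D$, $\Gamma$ and $\delta$. There is $c_1>0$ such that the following holds for all $n\ge1$ and $\ell>0$, with $\alpha=c_1n^{-(1-aD)/(D-1)}$. With probability at least $1-\delta/2$, every simple path of short edges on $X_0,\dots,X_n$ that starts at $X_0$ and has length at least $\ell$ has total excess greater than $\alpha^2\ell/2$.
\end{lem}
\begin{IEEEproof}
In this proof $C$ does not depend on $c_1$ or $\ell$. Call a vector $v$ \emph{straight} if $\chi(v)\le\alpha^2\|v\|$. By \eqref{eq:vol}, the straight vectors of length at most $s$ have volume at most $Cs^D\alpha^{D-1}$. So the probability that some short straight edge leaves $X_0$ is at most
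\[
C\alpha^{D-1}\sum_{j\le n}j^{-aD}\le Cc_1^{D-1}.
\]

Suppose that there is no such edge and that some path violates the conclusion. Truncate it at the first vertex at which its length reaches $\ell$. Its edges that are not straight have total length at most $\ell/2$. So its straight edges have total length at least $\ell/2$.

Let $s$ range over the integer powers of $2$. A short edge with length in $(s/2,s]$ has both indices at most
\[
m_s=\min\{n,(2\Gamma/s)^{1/a}\}.
\]
Let $K_s$ be the largest $k$ for which there are $2k$ distinct indices $i_1,j_1,\dots,i_k,j_k$ in $[1,m_s]$ with these two properties:
\begin{itemize}
\item each $X_{j_l}-X_{i_l}$ is straight and has length at most $s$;
\item the increments of $X_0,X_{i_1},\dots,X_{i_k}$ have total length at most $\ell$ and total excess at most $\alpha^2\ell$.
\end{itemize}
List the straight edges of our path with length in $(s/2,s]$, and keep every other one. The edges kept have no common vertices, and they have both properties, by subadditivity. The list therefore has at most $2K_s$ members, and
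\begin{equation}\label{eq:sum}
\sum\nolimits_s2sK_s\ge\ell/2.
\end{equation}

We now bound the probability of \eqref{eq:sum}. The function $f(v)=\|v\|+\chi(v)/\alpha^2$ is positively homogeneous, and $\mu\{f\le1\}\le C\alpha^{D-1}$ by \eqref{eq:vol}. The set of $k$-tuples of increments whose values of $f$ sum to at most $2\ell$ thus has volume at most
\[
\exp(2k)\Big(\int\exp(-kf(v)/\ell)\,dv\Big)^k\le\Big(\frac{C\ell^D\alpha^{D-1}}{k^D}\Big)^k.
\]
A union bound over the indices gives
\[
\PP(K_s\ge k)\le(\Theta_s/k^D)^k,\quad\Theta_s=Cm_s^2s^D\ell^D\alpha^{2D-2}.
\]
Hence $\PP(K_s\ge k)\le\min\{1,\Theta_s/k^D\}$. Comparing the sum over $k\ge1$ with an integral over $(0,\infty)$ yields $\EE K_s\le2\Theta_s^{1/D}$.

Since $1/a>D$, the quantity $m_ss^D$ is at most $Cn^{1-aD}$ and decays geometrically on both sides of $s\asymp n^{-a}$. Therefore
\begin{align*}
\EE\sum\nolimits_s2sK_s&\le C\ell\sum\nolimits_s(m_ss^D\alpha^{D-1})^{2/D}\\
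&\le C\ell\,c_1^{2(D-1)/D}.
\end{align*}
By Markov's inequality, both exceptional events have probability at most $\delta/4$ when $c_1$ is small.
\end{IEEEproof}

\emph{Part (a).} Moving straight to $x_0+e/2$, switching into $R_2$ and then switching to the accepting state gives a robust plan. So $J^*\le w/2$. Any returned prefix visits a position with first coordinate at least $3/4$. Project this part of it to positions and erase loops. We obtain a simple path from $X_0$, no longer than the prefix, whose length is at least $1/2$ plus its total excess. By \eqref{eq:short} and Lemma~\ref{lem:excess} with $\ell=1/2$, we have $J_{n,n'}\ge w/2+w\alpha^2/4$ with probability at least $1-\delta$.

\emph{Part (b).} Take $\Gamma=\gamma$ and $\alpha$ from Lemma~\ref{lem:excess}. Put $\epsilon=n^{-\beta}$ and $\ell=2\epsilon/\alpha^2$. The condition $a\ge1/(2D)$ is equivalent to
\[
\frac{3D}{3D-1}\beta(a)\ge\frac{2(1-aD)}{D-1},
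\]
so $\ell\to0$. Define
\begin{align*}
E&=\{x:\|x-x_0\|\le1,\ \chi(x-x_0)\le\epsilon\},\\
E'&=\{x\in E:\|x-x_0\|\le\ell\}.
\end{align*}
By \eqref{eq:vol}, $\mu(E)\le C\epsilon^{(D-1)/2}$ and $\mu(E')\le C\epsilon^D\alpha^{-D-1}$.

Suppose that $J_{n,n'}<J^*+w\epsilon$, with $n$ large. The simple path from part (a) then has length less than $1/2+\epsilon$ and total excess less than $\epsilon=\alpha^2\ell/2$. All its vertices lie in $E$. Until its length reaches $\ell$, its edges start in $E'$. On the event of Lemma~\ref{lem:excess}, one of these edges is not short. By (P2), it joins some $X_k$ to the position of $v_k$, with one endpoint in $E'$ and the other in $E$.

Each position carries one or two nodes, so it is selected in iteration $k$ with conditional probability at most $2/k$. Treating the root separately, the expected number of such edges is at most
\[
\sum_{k\le n}\frac2k\,\mu(E)+4n\,\mu(E)\mu(E').
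\]
The first term tends to zero. The second is at most a constant times $n$ to the power
\[
1+\frac{(1-aD)(D+1)}{D-1}-\frac{3D-1}2\beta .
\]
This exponent equals $\frac{3D}2\beta(a)-\frac{3D-1}2\beta$, which is negative. Since $\delta$ is arbitrary, (b) follows.

\emph{Part (c).} Let $z=(1/2,\dots,1/2)$. A move to $z$ in the cell $(0,1/2)^D$, followed by switches into and within $(1/2,1)^D$, shows that $J^*\le w\|z-x_0\|$. Every returned prefix contains a sample $x\in[1/2,1]^D$. All coordinates of $z-x_0$ are positive, so projecting onto this direction gives
\[
\|x-x_0\|\ge\|z-x_0\|+c\|x-z\|.
\]
By a union bound, with probability at least $1-\delta$ none of the first $n$ samples is within $c(\delta/n)^{1/D}$ of $z$. This proves (c).

\emph{Part (d).} Decreasing $a$, assume that $1/(D+1)<a<1/D$, and choose $\Gamma$ as in \eqref{eq:short}. A \emph{chain} is a sequence of samples with increasing indices in which consecutive pairs are short. Suppose that an accepting node exists and that all edges are short. Follow the parents that \texttt{Extend} assigned when the nodes were created. Since the automaton must read $\pi_1^{R_1}$ and later $\pi_1^{R_2}$, this gives a chain along which robot $1$ travels from $R_1$ to $R_2$. Its length exceeds $1/2$.

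For a constant $C_2\ge1$, the expected number of chains of $k$ samples with indices in $[2^j,2^{j+1})$ is at most
\[
\frac{2^{jk}}{k!}\big(C_22^{-aDj}\big)^{k-1}\le2^j\Big(\frac{3C_22^{j(1-aD)}}k\Big)^k.
\]
For $k=k_j:=\lceil6C_22^{j(1-aD)}\rceil$, this is at most $2^{j-k_j}$. Both $\sum_j2^{j-k_j}$ and $\sum_jk_j2^{-aj}$ converge, the latter because $a(D+1)>1$. Choose $j_0$, independently of $\kappa$, such that
\[
\sum_{j\ge j_0}2^{j-k_j}\le\frac\delta4,\qquad\Gamma\sum_{j\ge j_0}k_j2^{-aj}\le\frac12 .
\]
An edge of a chain into a sample with index in $[2^j,2^{j+1})$ has length at most $\Gamma2^{-aj}$. So, with probability at least $1-\delta/4$, every chain with indices at least $2^{j_0}$ has length at most $1/2$. The probability that an earlier sample places robot $1$ in $R_1$ is at most $2^{j_0}\kappa$, which is at most $\delta/4$ for small $\kappa$. Together with \eqref{eq:short}, this proves (d).\hfill$\blacksquare$

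\section{Proof of Proposition~\ref{prop:attain}}\label{app:attain}
Lift the hyperplanes defining the instance to the coordinates of each robot. This gives a finite arrangement in $\mathbb R^D$. Its \emph{faces} are the nonempty sets on which the sign with respect to every hyperplane is constant. Labels are constant on faces, and whether $x\to x'$ depends only on the sequence of faces met by $[x,x']$. Every full-dimensional face in $\X$ is a cell.

Call a robust plan \emph{normal} if each $Z_i$ lies in a face $F_i$ with $z_i\in\overline{F_i}$, and each move has cell $F_i=F_{i+1}$.

\emph{1) Approximation by normal plans.} Take any robust plan. If its first step is a move, precede that move by switches around its cycle, using a ball in its cell. Every move now has balls at both ends. Replace all $Z_i$ by $Z_i(\rho)$, with $\rho$ so small that every hyperplane within distance $\rho\Delta$ of a point $z_i$ contains it. Then shrink each ball so that it meets no hyperplane. The plan remains robust, and each $Z_i$ lies in a face whose closure contains $z_i$.

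For each move, with cell $U$, choose $x\in Z_i$ and $x'\in Z_{i+1}$ such that $[x,x']$ crosses the hyperplanes one at a time. Replace the move by moves that join $z_i$, the crossing points and $z_{i+1}$. At each crossing point, go once around the cycle by switches. Use balls contained in $U$, the first in the face being left and the others in the face being entered. The result is normal, and the length grows by at most $4\rho\Delta$ for each original move. So $J^*$ is the infimum over normal plans.

\emph{2) Bounding the number of moves.} Suppose that two moves of the prefix, or two moves of the suffix, have the same face and state. Replace them, and all steps between them, by a single move. This does not increase the cost. It therefore suffices to consider normal plans with a bounded number of moves.

\emph{3) Compactness.} In a normal plan, keep the sets $Z_i$ and the states, and relocate each $z_i$ within $\overline{F_i}$. Require only that $z_0=x_0$, that $z_{K+S}=z_K$, and that $z_{i+1}=z_i$ at switches. We claim that the plan remains robust.

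This is clear for moves. For a switch, let $z\in\overline{F_i}\cap\overline{F_{i+1}}$ be the new point. Each hyperplane either contains $z$ or has $z$, $F_i$ and $F_{i+1}$ strictly on one side. A homothety with center $z$ and ratio in $(0,1]$ therefore preserves all signs along any segment from $Z_i$ to $Z_{i+1}$. The switch condition at $\rho=1$ does not involve $z$, so it still holds, and it implies the condition for every $\rho$.

Minimizing over these relocations means minimizing a continuous function of a bounded number of points, one for each maximal group of stations joined by switches. Each point ranges over a compact intersection of closed faces, subject to the equalities above. Only finitely many such problems arise, and each attains its minimum at a robust plan. The least of these minima is $J^*$.\hfill$\blacksquare$

\end{document}
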